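# Distributed Q-Learning for Stochastic LQ Control with Almost Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinite-horizon linear-quadratic control of a discrete-time system with random matrices, when the information about their law is split among the sensors of a network. Let $d$ be the size of the Q-matrix and $\kappa$ the effective horizon. Averaging Q-learning updates can take order $\kappa$ exchanges of a $d\times d$ matrix, and pooling the statistics takes the equivalent of order $d^2$ exchanges. We prove that, for every $\alpha>0$, $\kappa^{\alpha}$ exchanges suffice up to polylogarithmic factors. The law is arbitrary and no stabilizing gain is needed in advance. For polynomially conditioned problems, each link carries $d^{2+o(1)}$ bits in total, which is optimal up to the $o(1)$. The key step shows that a completely positive map can be learned in operator norm from polylogarithmically many evaluations.

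## 1. Introduction

Packet losses, fading channels and fluctuating physical parameters all lead to linear systems with random matrices. Linear-quadratic (LQ) control of such systems is well understood when the statistics are known. Wonham [1] treated state-dependent noise, and De Koning [2] characterized the discrete-time solution by a generalized algebraic Riccati equation (ARE).

In applications the statistics must be obtained from data. Du-Meng-Zhang [3] introduced a Q-learning recursion for parameters with an arbitrary unknown law and proved that it converges exactly when the problem is well posed. Zhang-Xu-Li [4] proposed a distributed version, in which sensors exchange Q-matrices so that the data need not be gathered in one place. Malladi-Monshizadeh [5] studied distributed LQ design from local data for deterministic plants.

These works do not determine how much the sensors must communicate. Value iteration contracts at the rate $1-1/\kappa$, so it uses about $\kappa$ exchanges, and $\kappa$ diverges at the boundary of stabilizability. The alternative is to transmit all second moments of the parameters, of which there are order $d^4$. Related results suggest that the factor $\kappa$ is hard to avoid. For finite Markov decision processes, Salgia-Chi [6] proved that Q-learning with periodic averaging needs a number of rounds nearly linear in the horizon to benefit from collaboration. Dereziński-Epperly-Meyer [7] proved that a general linear system with condition number $\kappa$ requires order $\kappa$ matrix-vector products, even for randomized algorithms.

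In this paper, we show that stochastic LQ control avoids both costs. With accuracy $\varepsilon$, failure probability $\delta$ and $\ell\asymp\log(d\kappa/(\varepsilon\delta))$, the network finds the Q-matrix and a near-optimal stabilizing controller in

$$\ell^{C}\exp\big(C\sqrt{\log\kappa\,\log\ell}\big)\tag{1}$$

exchanges. Each message is a local Bellman backup or its adjoint. The main new ingredient is Theorem 1, which learns a completely positive map from polylogarithmically many evaluations. We use the learned maps as preconditioners.

The closest method is that of Jambulapati et al. [8], who recover Laplacians and symmetric M-matrices from polylogarithmically many products. They use a known dictionary of polynomially many positive semidefinite matrices. Our operators are not symmetric and have no such dictionary. Amsel et al. [9] treat general matrix families in Frobenius norm, with a query count polynomial in the metric entropy. We also borrow recursive preconditioning and rescaling along decreasing shifts [10, 11], policy iteration [12], continuation from an easily stabilized problem [13], and matrix multiplicative weights [14]. The splitting in Lemma 3 is in the spirit of Lust-Piquard-Pisier [15].

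Section 2 formulates the problem. Section 3 gives the algorithm and its analysis. Section 4 gives two examples with lower bounds, and Section 5 concludes.

*Notations:* $\langle X,Y\rangle=\operatorname{tr}X^TY$. The Frobenius and spectral norms are $|X|$ and $\|X\|$, and $\preceq$ is the semidefinite order. A linear map $T$ on matrices has adjoint $T^*$ and norm $\|T\|=\sup|T(X)|/|X|$. It is a contraction if $\|T\|\le1$. Projections are orthogonal, and $\mathcal P_V(X)=VXV$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider the system and cost

$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad \mathbb E\sum_{k\ge0}\big[x(k)^TQx(k)+u(k)^TRu(k)\big],$$

where $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The matrices $\Lambda(k)=[A(k)\ \ B(k)]$ are independent with a common law $\mu$. Put $d=n+m$ and $M=\operatorname{diag}(Q,R)$.

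There are $N$ sensors on a connected graph. Sensor $i$ knows $M$ and a law $\mu_i$, and $\mu=\frac1N\sum_i\mu_i$. Typically $\mu_i$ is the empirical law of the samples recorded by sensor $i$. The solution for $\mu$ is then the one that a central learner would compute from the pooled samples. All our guarantees refer to $\mu$, and the $\mu_i$ need not resemble one another.

Sensor $i$ can evaluate

$$\Phi_i(X)=\mathbb E_{\mu_i}[\Lambda^TX\Lambda],\qquad \Phi_i^*(Y)=\mathbb E_{\mu_i}[\Lambda Y\Lambda^T].$$

Let $\Phi=\frac1N\sum_i\Phi_i$. As in [3, 4], write

$$\Pi(G)=G_{xx}-G_{xu}G_{uu}^{\dagger}G_{ux},\qquad \Gamma(G)=-G_{uu}^{\dagger}G_{ux}.$$

The ARE and the Q-matrix are given by

$$P^*=\Pi(G^*),\qquad G^*=M+\Phi(P^*).\tag{2}$$

If (2) has a positive definite solution, the optimal cost is $x(0)^TP^*x(0)$ and the optimal gain is $\Gamma(G^*)$ [2, 3].

**Assumption 1.** Equation (2) has a solution $P^*\succ0$. The sensors know a number $\kappa\ge2$ such that $I\preceq M\preceq\kappa I$, $P^*\preceq\kappa I$ and $\Phi_i(I)\preceq\kappa I$ for all $i$.

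Fix $\varepsilon,\delta\in(0,1)$ and a large absolute constant $C_0$. Set

$$\Omega=C_0d\kappa/(\varepsilon\delta),\qquad \ell=\log\Omega .$$

In one **round**, the sensors start from a common matrix of Frobenius norm one. They all apply $\Phi_i$ to it, or they all apply $\Phi_i^*$. Each rounds the result to $O(\ell^2)$ binary digits per entry. The results are summed along a spanning tree, and the sum is returned to every sensor. A link thus carries $O(d^2(\ell^2+\log N))$ bits per round.

Between rounds, all sensors perform the same computation using a common random seed. Alternatively, one sensor can compute and broadcast the next matrix. Local computation is not charged. Our objective is to approximate $G^*$ in as few rounds as possible.

**Remark 1.** The averaged Q-learning increment of [3, 4] is $M+\Phi(\Pi(G))-G$, so it costs one round. The model of [4] has one scalar Gaussian noise. We allow the general laws of [3], for which $\Phi$ has order $n^2d^2$ free parameters.

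### 2.2 Preliminaries

A map is *completely positive* (CP) if it has the form $T(X)=\sum_jA_j^TXA_j$. This class is closed under sums, compositions, adjoints and limits. Factoring the second-moment matrix of $\Lambda$ shows that $\Phi$ is CP.

A *$\zeta$-oracle* for $T$ returns $T(X)$ or $T^*(X)$, as requested, with Frobenius error at most $\zeta|X|$. The error may depend on the query and on the past. One round is one call to an $e^{-C\ell^2}$-oracle for $\Phi$, where $C$ is as large as we wish.

**Lemma 1.** Let $T(X)=\sum_jA_j^TXA_j$.

(a) $\|T(X)\|\le\|T(I)\|\,\|X\|$. Hence $\|T\|\le\sqrt n\,\|T(I)\|$ if $T$ acts on $\mathbb R^{n\times n}$.

(b) If $T$ is a contraction and $W,W'\succeq0$, then $\sum_j|W^{1/2}A_jW'^{1/2}|^2\le|W|\,|W'|$.

(c) If $D\succ0$, $T(D)\preceq\gamma D$ and $T^*(D)\preceq\gamma D$, then $\|T\|\le\gamma$.

*Proof.* For (a), stack the $A_j$ into a block column $\mathbf A$. Then $T(X)=\mathbf A^T(I\otimes X)\mathbf A$ and $\|\mathbf A\|^2=\|T(I)\|$. The sum in (b) equals $\langle W',T(W)\rangle$. In (c) we have $(T^*T)^j(D)\preceq\gamma^{2j}D$. By (a), $\|T\|^{2j}=\|(T^*T)^j\|=O(\gamma^{2j})$ as $j\to\infty$. ∎

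**Lemma 2** (Tropp [16, Theorem 1.5]). Let $X=\sum_j\chi_jB_j$, where the $B_j$ are fixed $n_1\times n_2$ matrices and the $\chi_j$ are independent standard Gaussians or independent uniform signs. If $\|\mathbb EXX^T\|\le v$ and $\|\mathbb EX^TX\|\le v$, then

$$\mathbb P(\|X\|>t\sqrt v)\le(n_1+n_2)e^{-t^2/2}.$$

## 3. Main Results

We first describe the algorithm. We then prove the learning theorem on which it rests, and finally analyze its convergence.

### 3.1 A Distributed Q-Learning Algorithm

We give the controller a fictitious option: before each step it may move the state from $x$ to any $y$, at cost $\nu|x-y|^2$. The problem is trivial for small $\nu$, and it approaches the original problem as $\nu\to\infty$.

Let $E=[I_n\ \ 0]$. For $G\succ0$, the function $z^TGz+\nu|x-Ez|^2$ has minimizer $Z_\nu(G)x$ and minimum $x^T\Pi_\nu(G)x$, where

$$Z_\nu(G)=\nu(G+\nu E^TE)^{-1}E^T,\qquad \Pi_\nu(G)=(\nu^{-1}I+EG^{-1}E^T)^{-1}.$$

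Note that $EG^{-1}E^T=\Pi(G)^{-1}$. A policy $z=Zx$ has stage cost and transition map

$$Q_Z=Z^TMZ+\nu(I-EZ)^T(I-EZ),\qquad L_Z(X)=Z^T\Phi(X)Z.$$

**Algorithm.** Set $w=\lceil7\log_2\Omega\rceil$ and $\nu_j=8^{-w}e^{j/(4w)}$. Put $\hat P_j=0$ for $j\le0$. For $j=1,2,\dots$, with $\nu=\nu_j$:

1. Extrapolate: $\bar P=\sum_{i=1}^w(-1)^{i+1}\binom wi\hat P_{j-i}$.
2. Compute $M+\Phi(\bar P)$ in one round, and put $Z=Z_\nu(M+\Phi(\bar P))$.
3. Compute $\hat P_j$ within $8^{-w}/2$ of $(I-L_Z)^{-1}Q_Z$, by the method of Theorem 2.
4. If $\nu\ge\Omega^3$, compute $\hat G=M+\Phi(\hat P_j)$ in one round, output $\hat G$ and $K=\Gamma(\hat G)$, and stop.

The computed value matrices and Q-matrices are symmetrized. The loop runs $O(\ell^2)$ times, so the main task is to perform Step 3 in few rounds.

### 3.2 Learning a Completely Positive Map

All matrices in this subsection are $n\times n$. The only facts used about $\Omega$ are that $\Omega\ge n$ and that $\Omega$ is large.

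**Theorem 1.** Let $T$ be a CP contraction and let $1/\Omega\le\tau\le1$. From $(\ell/\tau)^C$ calls to an $\Omega^{-C}$-oracle for $T$, one can compute a CP contraction $H$ such that $\|T-H\|\le\tau$ with probability at least $1-\Omega^{-2}$.

The proof draws Gaussian test pairs $(X,Y)$ that expose the current error, and fits a CP map to them. A fit may fail to generalize when the tests are concentrated on a few rows and spread over many columns. We therefore first find a block decomposition for which the diagonal blocks of $T(X)$ can be learned. Complete positivity then prevents overfitting on the other blocks.

**Lemma 3.** Let $X$ be a centered Gaussian matrix with $\mathbb E|X|^2\le1$, and put $D=\mathbb E(XX^T+X^TX)$. Then $X$ is a sum of $O(\ell)$ *pieces*, each obtained by multiplying $X$ on both sides by spectral projections of $D$. There is a random variable $\xi$ with $\mathbb P(\xi>t)\le\Omega^2e^{-t^2/2}$ such that:

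(a) For each piece $X'$ there are a fixed projection $U$ and a number $p\ge\max(1,\operatorname{rank}U)$ with $p\|X'\|^2\le4\xi^2$. Either $UX'=X'$ always, or $X'U=X'$ always.

(b) For all unit vectors $u,v$,
$$(u^TXv)^2\le C\ell\xi^2\,(u^TDu+v^TDv+1/n).$$

*Proof.* We have $\operatorname{tr}D\le2$. Put $\theta_a=2^{1-a}$ for $0\le a\le\bar a=\lceil\log_2n\rceil$. Let $U_a$ be the spectral projection of $D$ for $(\theta_a/2,\theta_a]$ when $a<\bar a$, and for $[0,\theta_{\bar a}]$ when $a=\bar a$. Then $\operatorname{rank}U_a\le4/\theta_a$.

Take the pieces $U_aXU_{\ge a}$ and $U_{>a}XU_a$, where $U_{\ge a}=\sum_{c\ge a}U_c$ and $U_{>a}=U_{\ge a}-U_a$. Both satisfy the hypothesis of Lemma 2 with $v=\theta_a$. Let $\xi$ be the largest value of $\|X'\|/\sqrt{\theta_a}$ over the pieces. This gives the tail bound, and (a) holds with $p=4/\theta_a$. Moreover,

$$|u^TXv|\le\xi\sum_a\sqrt{\theta_a}\,(|U_au|+|U_av|).$$

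Since $\sum_a\theta_aU_a\preceq2D+2I/n$, the Cauchy–Schwarz inequality gives (b). ∎

All sample sizes below are $\Omega^{O(1)}$. The largest value of $\xi^2$ in a sample therefore has expectation $O(\ell)$. The same holds for $|X|^2$, by Lemma 2 applied to $X$ as a vector.

Let $\|Y\|_{(q)}^2$ denote the sum of the $q$ largest squared singular values of $Y$. The next lemma makes this quantity small by discarding a few directions.

**Lemma 4.** Let $Y$ be centered Gaussian with $\mathbb E|Y|^2\le1$. Let $V$ be a projection and $q\ge0$ an integer. From $s$ samples one can compute a projection $V'\preceq V$ such that

$$\operatorname{rank}V'\ge\operatorname{rank}V-2qs,\qquad \mathbb E\|V'YV'\|_{(q)}^2\le C\ell^2/s.$$

The expectation is over the samples and an independent $Y$.

*Proof.* Put $V_0=V$. Given the sample $Y_j$, take the top $q$ singular pairs $(u_i,v_i)$ of $V_{j-1}Y_jV_{j-1}$, omitting zero singular values. Remove their span from the range of $V_{j-1}$ to obtain $V_j$. Set $V'=V_s$. The rank bound is clear.

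Let $m_j=\mathbb E_Y|V_jYV_j|^2$. Let $D_j$ and $\xi_j$ be given by Lemma 3 for $V_{j-1}Y_jV_{j-1}$, conditionally on the past. Passing from $V_{j-1}$ to $V_j$ deletes both the rows and the columns in the removed subspace. Hence

$$m_{j-1}-m_j\ge\tfrac12\operatorname{tr}[(V_{j-1}-V_j)D_j]\ge\tfrac14\sum_i(u_i^TD_ju_i+v_i^TD_jv_i).$$

At most $n$ pairs are used altogether, and $m_0\le1$. Summing Lemma 3(b) over all pairs gives

$$\sum_{j=1}^s\|V_{j-1}Y_jV_{j-1}\|_{(q)}^2\le C\ell\max_j\xi_j^2 .$$

The right side has expectation at most $C\ell^2$. Compression does not increase singular values, so each term on the left has expectation at least $\mathbb E\|V'YV'\|_{(q)}^2$. ∎

To *fit* a compact class $\mathcal C$ of CP contractions to independent samples $(X_l,Y_l)_{l\le r}$ means to choose $H\in\mathcal C$ maximizing $\sum_l\langle Y_l,H(X_l)\rangle$. For the classes used below, this is a semidefinite program. With independent uniform signs $\chi_l$, define

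$$\operatorname{Rad}=\mathbb E_\chi\sup_{H\in\mathcal C}\Big|\frac1r\sum_l\chi_l\langle Y_l,H(X_l)\rangle\Big|.$$

If $T\in\mathcal C$, the usual symmetrization inequality gives, for a fresh pair $(X,Y)$,

$$\mathbb E\langle Y,(T-H)X\rangle\le4\,\mathbb E\operatorname{Rad}.\tag{3}$$

The quantity $\operatorname{Rad}$ is subadditive when the $X_l$ or the $Y_l$ are split into sums.

Call a family $(X_l)$ *left $\beta$-flat* if there are a projection $U$ and a number $p\ge\max(1,\operatorname{rank}U)$ such that $UX_l=X_l$ and $p\|X_l\|^2\le\beta^2$ for all $l$. This implies $|X_l|\le\beta$. Right flatness is defined with $X_lU=X_l$. By Lemma 3(a), the samples of any one piece are flat on one side, with $\mathbb E\beta^2\le C\ell$.

**Lemma 5.** Let $(X_l)$ be $\beta$-flat and $(Y_l)$ be $\beta'$-flat.

(a) If they are flat on opposite sides, then $\operatorname{Rad}\le C\beta\beta'\ell^{1/2}r^{-1/4}$.

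(b) Suppose both are left flat and $Y_l=Y_lV$ for a projection $V$. Suppose also that there is a contraction $T$ with $\|\mathcal P_V(H-T)\|\le\eta$ for all $H\in\mathcal C$. Then $\operatorname{Rad}\le\beta\beta'(1/r+\eta)^{1/2}$. The same holds if both are right flat and $Y_l=VY_l$.

*Proof.* Scale so that $\beta=\beta'=1$. Let $(U,p)$ and $(U',p')$ be the flatness data, and put $\lambda=p^{-1/2}$ and $\lambda'=p'^{-1/2}$. For $H(X)=\sum_jA_j^TXA_j$ we have

$$\langle Y,H(X)\rangle=\sum_j\langle A_j,XA_jY^T\rangle .$$

Since $H(X^T)=H(X)^T$, it suffices to treat left flat $(X_l)$.

(a) Here $X_l=UX_l$ and $Y_l=Y_lU'$. Put

$$W=\Big(\sum_lX_l^TX_l\Big)^{1/2},\qquad W'=\Big(\sum_lY_lY_l^T\Big)^{1/2}.$$

Then $|W|,|W'|\le\sqrt r$, $\|W\|\le\sqrt r\lambda$ and $\|W'\|\le\sqrt r\lambda'$. Define $F_l=X_l(W^\dagger)^{1/2}$ and $F_l'=Y_l^T(W'^\dagger)^{1/2}$. Since $X_l^TX_l\preceq W^2$,

$$\sum_lF_l^TF_l=W,\qquad \|F_l\|^2\le\|X_lW^\dagger\|\,\|X_l\|\le\lambda .$$

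The same relations hold with primes. Let $\mathcal F_l$ be the map $A\mapsto F_lAF_l'$. Then

$$\Big\|\sum_l\mathcal F_l^*\mathcal F_l\Big\|\le\|W\|\lambda',\qquad \Big\|\sum_l\mathcal F_l\mathcal F_l^*\Big\|\le\lambda\|W'\|.$$

By Lemma 2, the map $\mathcal F=\sum_l\chi_l\mathcal F_l$ satisfies $\mathbb E\|\mathcal F\|\le C(\ell\sqrt r\lambda\lambda')^{1/2}$. For every $H\in\mathcal C$,

$$\sum_l\chi_l\langle Y_l,H(X_l)\rangle=\sum_j\big\langle UA_jW'^{1/2},\ \mathcal F(W^{1/2}A_jU')\big\rangle .$$

By Cauchy–Schwarz and Lemma 1(b), the absolute value of this sum is at most

$$\|\mathcal F\|\,(|U||W'||W||U'|)^{1/2}\le\|\mathcal F\|\,(r/(\lambda\lambda'))^{1/2}.$$

Taking expectations and dividing by $r$ proves (a).

(b) Now $X_l=UX_l$ and $Y_l=U'Y_l$. Cauchy–Schwarz and Lemma 1(b) give

$$\begin{aligned}\Big(\sum_l\chi_l\langle Y_l,H(X_l)\rangle\Big)^2&\le\Big(\sum_j|UA_jU'|^2\Big)\sum_j\Big|\sum_l\chi_lX_lA_jY_l^T\Big|^2\\&\le\frac1{\lambda\lambda'}\sum_{l,l'}\chi_l\chi_{l'}\big\langle Y_{l'}^TY_l,\ H(X_{l'}^TX_l)\big\rangle .\end{aligned}$$

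We have $|X_{l'}^TX_l|\le\lambda$ and $|Y_{l'}^TY_l|\le\lambda'$. Also, $\mathcal P_V$ fixes $Y_{l'}^TY_l$. Replacing $H$ by $T$ therefore changes the last expression by at most $r^2\eta$. The resulting expression does not depend on $H$, and its expectation is at most $r$. Jensen's inequality proves (b). ∎

The next lemma turns accuracy on Gaussian tests into accuracy in operator norm.

**Lemma 6.** Let $0<\eta\le1$ and $J=\lceil32\ell/\eta^2\rceil$. Suppose a rule takes samples of any centered Gaussian pair $(X,Y)$ with $\mathbb E(|X|^2+|Y|^2)=1$ and selects a map $S$ satisfying

$$\|S\|\le2,\qquad \mathbb E\langle Y,S(X)\rangle\le\eta$$

for a fresh pair. Then $J$ applications of the rule, to suitable pairs, give maps $S_j$ with $\|J^{-1}\sum_jS_j\|\le6\eta$, with probability at least $1-\Omega^{-4}$.

*Proof.* On the space of pairs, let

$$\tilde S=\begin{bmatrix}0&S^*\\S&0\end{bmatrix},\qquad \Theta_j=\frac\eta2\sum_{i<j}\tilde S_i,\qquad \rho_j=\frac{e^{\Theta_j}}{\operatorname{tr}e^{\Theta_j}}.$$

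At step $j$, apply the rule to the Gaussian pair with covariance $\rho_j$. The number $a_j=\operatorname{tr}(\rho_j\tilde S_j)$ lies in $[-2,2]$ and has conditional mean at most $2\eta$. By the Azuma–Hoeffding inequality, $\sum_ja_j\le3\eta J$ except with probability $e^{-\eta^2J/8}\le\Omega^{-4}$.

The Golden–Thompson inequality and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give

$$\operatorname{tr}e^{\Theta_{j+1}}\le(1+\eta a_j/2+\eta^2)\operatorname{tr}e^{\Theta_j}.$$

Consequently,

$$\frac\eta2\Big\|\sum_jS_j\Big\|\le\log\operatorname{tr}e^{\Theta_{J+1}}\le\log(2n^2)+\frac52\eta^2J\le3\eta^2J.\qquad∎$$

*Proof of Theorem 1.* We first assume that exact Gaussian samples are available. Put $\tau_0=c\tau^2/\ell^{10}$, where $c>0$ is a small absolute constant.

*Step 1: diagonal blocks.* Let $V$ be a projection of rank $p\ge1$. With a large constant $C_1$, set

$$J=\lceil32\ell/\tau_0^2\rceil,\qquad s=\lceil C_1\ell^2/\tau_0^2\rceil,\qquad q=\lfloor p/(4Js)\rfloor .$$

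Consider the following rule. Obtain $V'\preceq V$ from Lemma 4. Fit the class of all CP contractions to $r$ new samples of $(X,V'YV')$, obtaining $H$. Select $S=\mathcal P_{V'}(T-H)$.

Split each $V'Y_lV'$ into its best rank-$q$ approximation and a remainder. By Lemma 4, the first part contributes at most $C\ell/\sqrt s$ to $\mathbb E\operatorname{Rad}$. The remainder is fixed by $\mathcal P_V$ and has squared spectral norm at most $|Y_l|^2/(q+1)$. The remainders are therefore flat on both sides, with $\beta'=2\sqrt{Js}\max_l|Y_l|$.

Thus Lemma 5(a) applies to every piece of $X$, and

$$\mathbb E\operatorname{Rad}\le C\ell s^{-1/2}+C\ell^{5/2}(Js)^{1/2}r^{-1/4}\le\tau_0/8$$

for a suitable $r=(\ell/\tau)^{O(1)}$. By (3), the rule satisfies the hypothesis of Lemma 6 with $\eta=\tau_0$, with a factor of two to spare.

Run Lemma 6, starting the rule from $V$ each time. Let $\bar V$ project onto the intersection of the ranges of the $J$ projections $V'$. Let $\bar H$ be the average of the fitted maps. Since $\mathcal P_{\bar V}\mathcal P_{V'}=\mathcal P_{\bar V}$,

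$$\|\mathcal P_{\bar V}(T-\bar H)\|\le6\tau_0,\qquad \operatorname{rank}\bar V\ge p-2qsJ\ge p/2 .$$

Begin with $V=I$, replace $V$ by $V-\bar V$, and repeat until $V=0$. This gives $O(\ell)$ mutually orthogonal projections $V_a$ with sum $I$, and known maps $H_a$ such that

$$\|\mathcal P_{V_a}(T-H_a)\|\le6\tau_0 .$$

*Step 2: all blocks.* Let $\mathcal C$ consist of the CP contractions $H$ with $\|\mathcal P_{V_a}(H-H_a)\|\le6\tau_0$ for every $a$. Then $T\in\mathcal C$, and every $H\in\mathcal C$ satisfies $\|\mathcal P_{V_a}(H-T)\|\le12\tau_0$. The new rule fits $\mathcal C$ to $r$ samples of $(X,Y)$ and selects $S=T-H$.

Split $X$ and each block $V_aYV_{a'}$ by Lemma 3. The matrix $D$ of such a block commutes with $V_a$ and $V_{a'}$, so its pieces stay in the same block. There are $O(\ell^4)$ pairs of pieces. Use Lemma 5(a) for pairs that are flat on opposite sides, and Lemma 5(b) for the others. This gives

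$$\mathbb E\operatorname{Rad}\le C\ell^5\big[\ell^{1/2}r^{-1/4}+(1/r+12\tau_0)^{1/2}\big]\le\tau/48$$

for small $c$ and suitable $r=(\ell/\tau)^{O(1)}$. Lemma 6 applies with $\eta=\tau/6$, again with a factor of two to spare. The average of the fitted maps is the required $H$. The total failure probability is $O(\ell)\Omega^{-4}\le\Omega^{-2}$.

*Step 3: drawing the samples.* Each $S_j$ consists of $T$ and known maps. A product with $\Theta_j$ therefore takes $O(J)$ calls to a $\zeta$-oracle for $T$, and its error is at most $\zeta'=O(J\zeta)$ times the norm of the input.

For a standard Gaussian vector $g$, the vector $e^{\Theta_j/2}g$ has covariance $(\operatorname{tr}e^{\Theta_j})\rho_j$. Both rules are unchanged by a common rescaling of the samples, so the trace need not be known. Since $\|\Theta_j\|\le J$, truncating the Taylor series after $O(J)$ terms causes an error of at most $\Omega^{-C}|g|$. The oracle errors contribute at most

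$$\big(e^{(\|\Theta_j\|+\zeta')/2}-e^{\|\Theta_j\|/2}\big)|g|\le\zeta'(\operatorname{tr}e^{\Theta_j})^{1/2}|g|,$$

because the spectrum of $\Theta_j$ is symmetric. Hence the normalized samples have root-mean-square error at most $\Omega^{-C'}$, where $C'$ is as large as we wish.

These errors change the averaged fitting objective, uniformly over $H$, by $O(\Omega^{-C'})$ in expectation. In Lemma 4, singular pairs computed from a compressed sample $Y$ with error $\Delta$ satisfy

$$\|Y\|_{(q)}\le\Big(\sum_i(u_i^TYv_i)^2\Big)^{1/2}+2|\Delta|.$$

Lemma 3(b) holds for all unit vectors, so that proof also changes only by a negligible term. The spare factors of two absorb both effects. The total number of oracle calls is $(\ell/\tau)^{O(1)}$. ∎

### 3.3 Convergence Analysis

The analysis has two parts: solving one policy evaluation equation, and following the path of Riccati solutions as $\nu$ grows.

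#### 3.3.1 Policy Evaluation

**Lemma 7.** Let $T$ be CP on $\mathbb R^{n\times n}$, with $\|T^j\|\le\Omega(1-1/b)^j$ for all $j$, where $2\le b\le\Omega$. Suppose a $\zeta$-oracle for $T$ is given, with $\zeta\le\Omega^{-C}$. After $(b\ell)^C$ calls, one obtains an $\Omega^{O(1)}\zeta$-oracle for $(I-T)^{-1}$, with probability at least $1-\Omega^{-2}$. Each call to the new oracle uses $O(\log(1/\zeta))$ calls to the given one.

*Proof.* Put $\gamma=1-1/(2b)$, so that $\|(T/\gamma)^j\|\le\Omega\gamma^j$. For $J=\lceil6b\ell\rceil$, let $\Sigma_1=\sum_{j<J}(T/\gamma)^j(I)$. Then

$$I\preceq\Sigma_1\preceq\Omega^3I,\qquad T(\Sigma_1)=\gamma\big(\Sigma_1-I+(T/\gamma)^J(I)\big)\preceq\gamma(\Sigma_1-I/2).$$

The recursion $\Sigma\leftarrow I+T(\Sigma)/\gamma$ computes $\Sigma_1$ with error $\Omega^{O(1)}\zeta$. After symmetrization, the computed matrix still satisfies $\Sigma_1\succeq I/2$ and $T(\Sigma_1)\preceq\gamma\Sigma_1$. Compute $\Sigma_2$ with $T^*(\Sigma_2)\preceq\gamma\Sigma_2$ in the same way. Using these computed matrices, set

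$$D=(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2},\qquad F=\Sigma_1^{-1/2}D^{1/2}.$$

Then $F^T\Sigma_1F=F^{-1}\Sigma_2F^{-T}=D$, and $\|F^{\pm1}\|\le\Omega^{O(1)}$. The CP map

$$T'(X)=F^T\,T(F^{-T}XF^{-1})\,F$$

is similar to $T$, and it satisfies $T'(D)\preceq\gamma D$ and $T'^*(D)\preceq\gamma D$. By Lemma 1(c), $\|T'\|\le\gamma$.

Theorem 1 gives a known map $H$ with $\|T'-H\|\le1/(8b)$. Then $\|(I-H)^{-1}\|\le8b/3$. For any $Y$, the iteration

$$X\leftarrow(I-H)^{-1}\big(Y+(T'-H)X\big)$$

contracts by the factor $1/3$ toward $(I-T')^{-1}Y$. Each step uses one oracle call. Starting from zero, the error after $O(\log(1/\zeta))$ steps is at most $\Omega^{O(1)}\zeta|Y|$. The same argument applies to the adjoints. Undoing the similarity completes the proof. ∎

**Theorem 2.** Let $L$ be CP on $\mathbb R^{n\times n}$, with $\|L^j\|\le\Omega(1-1/(4\kappa))^j$ for all $j$. Given an $e^{-C\ell^2}$-oracle for $L$, one can compute $(I-L)^{-1}Y$ within $\Omega^{-24}|Y|$. The number of calls is bounded by (1), and the failure probability is $O(\ell)\Omega^{-2}$.

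*Proof.* Put $h=\lceil\sqrt{\log(8\kappa)/\log\ell}\,\rceil$ and $b=(8\kappa)^{1/h}$. Then $h\le\ell$ and $2\le b\le\Omega$. Let $\mathcal R_\sigma=((1+\sigma)I-L)^{-1}$. For $\sigma>\sigma'\ge0$,

$$\mathcal R_{\sigma'}=(I-T)^{-1}\mathcal R_\sigma,\qquad T=(\sigma-\sigma')\mathcal R_\sigma .$$

Each $T^j$ is a power series in $L$ with nonnegative coefficients. Thus $T$ is CP and

$$\|T^j\|\le\Omega\Big(\frac{\sigma-\sigma'}{\sigma+1/(4\kappa)}\Big)^j.$$

Use the shifts $1,b^{-1},\dots,b^{-h}=1/(8\kappa)$, followed by $0$. For consecutive shifts, the ratio above is at most $1-1/b$. So Lemma 7 turns an oracle for one resolvent into an oracle for the next. It also supplies the first one, since $\mathcal R_1=\frac12(I-L/2)^{-1}$.

There are $h+2$ levels. Each multiplies the oracle error by $\Omega^{O(1)}$, which the initial accuracy $e^{-C\ell^2}$ absorbs. Each multiplies the cost of a call by $O(\ell^2)$. The learning stage is run only once per level. The total cost is therefore at most

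$$(h+2)(b\ell)^C(C\ell^2)^{h+2},$$

which is bounded by (1) for our choice of $h$. ∎

#### 3.3.2 Convergence to the Solution of the ARE

Start the iteration $P\leftarrow\Pi_\nu(M+\Phi(P))$ from zero. It is increasing, and it is bounded by $P^*$ because $\Pi_\nu\preceq\Pi$. Let $P_\nu$ be its limit and put $G_\nu=M+\Phi(P_\nu)$. Then $P_\nu=\Pi_\nu(G_\nu)$ and

$$\frac\nu{1+\nu}I\preceq P_\nu\preceq\min(\nu,\kappa)I\preceq\frac{2\kappa\nu}{1+\nu}I.\tag{4}$$

**Lemma 8.** (a) For every $j$,
$$\Big\|\sum_{i=0}^w(-1)^i\binom wiP_{\nu_{j-i}}\Big\|\le2\kappa4^{-w}.$$

(b) Let $G$ be symmetric with $\|G-G_\nu\|\le\eta\le1/(4\sqrt\kappa)$, and let $Z=Z_\nu(G)$. Then $\|Z\|^2\le\|Q_Z\|\le2\kappa$, and

$$\|L_Z^j\|\le\Omega\big(1-\tfrac1{4\kappa}\big)^j,\qquad \|(I-L_Z)^{-1}Q_Z-P_\nu\|\le16\kappa^2\eta^2 .$$

*Proof.* (a) Allow complex $\nu$ with $\operatorname{Re}\nu>0$. The property of having a positive definite Hermitian part is preserved by inversion and by the map $X\mapsto\nu^{-1}I+EXE^T$. Moreover, $M+\Phi(P)$ has this property whenever $P$ has a positive semidefinite Hermitian part. Hence every nonzero iterate $P(\nu)$ of the iteration above is analytic in $\nu$ and has a positive definite Hermitian part.

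For a real unit vector $x$, the function $f(t)=x^TP(e^t)x$ is thus analytic with positive real part on $|\operatorname{Im}t|<\pi/2$. For real $t$ it is at most $\kappa$. Carathéodory's coefficient inequality on the unit disc centered at $t$ gives $|f^{(w)}(t)|\le2\kappa\,w!$. The $w$-th difference with step $1/(4w)$ is therefore at most $2\kappa\,w!/(4w)^w\le2\kappa4^{-w}$ in absolute value. Pass to the limit of the iterates and maximize over $x$.

(b) Put $Z_*=Z_\nu(G_\nu)$, $F_*=G_\nu+\nu E^TE$ and $F=G+\nu E^TE$. Then $I\preceq F_*\preceq2F$ and $Z-Z_*=F^{-1}(G_\nu-G)Z_*$. Therefore

$$\Delta:=(Z-Z_*)^TF_*(Z-Z_*)\preceq4\eta^2Z_*^TZ_*\preceq4\eta^2P_\nu .$$

Completing the square gives

$$Q_Z+L_Z(P_\nu)=P_\nu+\Delta.\tag{5}$$

In particular $Z^TZ\preceq Q_Z\preceq2\kappa I$. By (4), $Q_Z\succeq\Pi_\nu(I)\succeq P_\nu/(2\kappa)$. So (5) implies $L_Z(P_\nu)\preceq(1-\frac1{4\kappa})P_\nu$. Using (4) again,

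$$L_Z^j(I)\preceq2\kappa\big(1-\tfrac1{4\kappa}\big)^jI,$$

and Lemma 1(a) gives the bound on $\|L_Z^j\|$. Finally, (5) yields

$$0\preceq(I-L_Z)^{-1}Q_Z-P_\nu=\sum_{j\ge0}L_Z^j(\Delta)\preceq16\kappa\eta^2P_\nu .\qquad∎$$

We can now prove the main theorem.

**Theorem 3.** Under Assumption 1, with probability at least $1-\delta$, the algorithm stops after at most

$$\ell^C\exp\big(C\sqrt{\log\kappa\,\log\ell}\big)$$

rounds, and every sensor then holds the same $\hat G$ and $K$, with the following properties:

1. $(1-\varepsilon)G^*\preceq\hat G\preceq(1+\varepsilon)G^*$.
2. The controller $u=Kx$ is mean-square stabilizing.
3. From every initial state, its cost is at most $1+\varepsilon$ times the optimal cost.

*Proof.* We show by induction that $\|\hat P_j-P_{\nu_j}\|\le8^{-w}$. For $j\le0$ this follows from (4). For $j\ge1$, Lemma 8(a) gives

$$\|\bar P-P_{\nu_j}\|\le2^w8^{-w}+2\kappa4^{-w}\le3\kappa4^{-w}.$$

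By Lemma 1(a), the Q-matrix computed in Step 2 is within $\eta=4\kappa^24^{-w}$ of $G_{\nu_j}$, including rounding. Thus Lemma 8(b) applies. One round evaluates $L_Z$, or its adjoint $L_Z^*(Y)=\Phi^*(ZYZ^T)$. Since $|Q_Z|\le\Omega$ and $\Omega^{-23}\le8^{-w}/2$, Theorem 2 performs Step 3 to the required accuracy. Hence

$$\|\hat P_j-P_{\nu_j}\|\le256\kappa^616^{-w}+8^{-w}/2\le8^{-w}.$$

There are $O(\ell^2)$ iterations. The number of rounds is therefore bounded by (1), and the failure probability is $O(\ell^3)\Omega^{-2}\le\delta$.

At termination, $\nu\ge\Omega^3$ and $\|\hat G-G_\nu\|\le\eta':=2\kappa8^{-w}$. Since $G_\nu\succeq I$,

$$(1-\eta')G_\nu\preceq\hat G\preceq(1+\eta')G_\nu.\tag{6}$$

Also $\Pi(G_\nu)\preceq\kappa I$ and $P_\nu=(\nu^{-1}I+\Pi(G_\nu)^{-1})^{-1}$, so $\Pi(G_\nu)\preceq P_\nu+(\kappa^2/\nu)I$. Let $Z=[I\ \ K^T]^T$ and $\gamma=2/\Omega$. Then $Q_Z=Q+K^TRK\succeq I$, and (6) gives

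$$Q_Z+L_Z(P_\nu)=Z^TG_\nu Z\preceq\frac{1+\eta'}{1-\eta'}\Pi(G_\nu)\preceq P_\nu+\gamma Q_Z .$$

Iterating this inequality shows that the cost matrix of $K$ satisfies

$$P_K=\sum_{j\ge0}L_Z^j(Q_Z)\preceq\frac{P_\nu}{1-\gamma}\preceq\frac{P^*}{1-\gamma}.$$

This proves properties 2 and 3. Since $P^*\preceq P_K$, it also gives $(1-\gamma)P^*\preceq P_\nu\preceq P^*$. Hence $(1-\gamma)G^*\preceq G_\nu\preceq G^*$, and property 1 follows from (6). ∎

**Remark 2.** For each $\alpha>0$, the bound (1) is at most $\kappa^\alpha\ell^{O(1+1/\alpha)}$. If $\kappa$, $1/\varepsilon$, $1/\delta$ and $N$ are polynomial in $d$, the algorithm uses $d^{o(1)}$ rounds and $d^{2+o(1)}$ bits per link.

## 4. Examples

**Example 1 (ordinary Q-learning needs order $\kappa$ rounds).** We use a chain split between two sensors, as in Arjevani-Shamir [17]. Let $n$ be a multiple of $4$, and let $m=1$ and $M=I$. Sensor $i$ holds the point mass at $\sqrt2\,[A_i\ \ 0]$, where

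$$A_1=\sum_{3\le j\le n,\ j\text{ odd}}e_{j-1}e_j^T,\qquad A_2=\sum_{2\le j\le n,\ j\text{ even}}e_{j-1}e_j^T .$$

Then $G^*=\operatorname{diag}(1,2,\dots,n,1)$, and Assumption 1 holds with $\kappa=n$.

Suppose each sensor only forms linear combinations of $M$, of received matrices, and of backups $\Phi_i(\Pi(G))$ of matrices it already has. This covers Q-learning with arbitrary scalar step sizes, consensus weights, momentum and local steps. All matrices formed are diagonal.

Call such a matrix *$t$-periodic* if its entries $G_{jj}$, for $t\le j\le n$, depend only on the parity of $j$. The matrix $M$ is $1$-periodic. A backup turns a $t$-periodic matrix into a $(t+1)$-periodic one, and two successive backups by the same sensor give zero. After $t$ exchanges, every available matrix is therefore $(t+2)$-periodic.

If $t+2\le n/2$, the entries at positions $n/2$ and $n$ coincide. Property 1 of Theorem 3 then fails for every $\varepsilon<1/3$. Such methods need at least $\kappa/2-1$ exchanges, whereas Theorem 3 uses $\kappa^{o(1)}$.

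**Example 2 (every protocol needs order $d^2$ bits).** Let $m=n$, $Q=100n^2I$ and $R=I$. Sensor 1 holds the point mass at $\sqrt2\,[A\ \ I]$, where $A\in\{0,1\}^{n\times n}$. Sensor 2 holds the point mass at zero. The gain $-A$ has cost matrix $Q+A^TA$, so Assumption 1 holds with $\kappa=101n^2$.

Any gain $K$ has cost matrix at least $Q+(A+K)^TQ(A+K)$. If $K$ satisfies property 3 with $\varepsilon=1/5$, then $\|A+K\|^2\le0.212$. Rounding the entries of $-K$ therefore recovers $A$. By Fano's inequality, any protocol that succeeds with probability $2/3$ must deliver order $n^2$ bits to sensor 2. The bound $d^{2+o(1)}$ is thus optimal up to the $o(1)$.

## 5. Conclusion

A sensor network can solve the stochastic LQ problem for an arbitrary pooled law with a number of Q-matrix exchanges that is subpolynomial in the horizon and polylogarithmic in the dimension and accuracy, in the sense of Remark 2. For polynomially conditioned problems, the communication per link is almost the size of the controller itself. The result concerns communication only: the exponents are large, and the local computation includes semidefinite programs. It remains open whether the number of rounds can be made polylogarithmic in $\kappa$, and whether the adjoint backups can be avoided.
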